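# Dimension Reduction for Sparse Vectors in the Maximum Norm: Optimal Autoencoders via Local-to-Global Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many latent coordinates are needed to preserve all distances between $s$-sparse vectors in $\mathbb R^N$. In the maximum norm, linear encoders need order $\min\{N,s^2\}$ coordinates, and the known nonlinear encoder is also quadratic in $s$. We construct a Lipschitz autoencoder with distortion $1+O(\eta)$ and latent dimension $O(\eta^{-2}s\log(eN/s))$, which is optimal in $s$ and $N$. Its latent space is a subspace of $\ell_\infty^N$. From it we derive a single encoder of dimension $s\,\mathrm{polylog}\,N$ that has constant distortion for every symmetric norm.

When the latent space must be $\ell_\infty^m$, any distortion below $2$ forces quadratic dimension. For networks of max and min pooling on nonnegative inputs, we determine the whole trade-off. At distortion in $[2L-1,2L+1)$, the optimal dimension is $s^{1+1/(2^L-1)}$, up to factors polynomial in $L$ and $\log N$.

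## 1 Introduction

Bags of words, user histories and feature activations are high-dimensional vectors with few nonzero entries. A good compressed representation should preserve the distances between them. In $\ell_2$ and $\ell_1$, a linear map with $O(s\log(eN/s))$ rows does so for all $s$-sparse vectors at once [4, 5, 9].

Other norms are harder. For $1<p<\infty$ and $p\ne2$, linear restricted isometries in $\ell_p$ need about $s^p$ rows [1]. In $\ell_\infty$, which measures the largest change in any single feature, linear maps need about $s^2$ rows whatever norm the latent space carries. Silwal, Woodruff and Zhang [19] used max pooling to embed a finite set $X$ of nonnegative $s$-sparse vectors isometrically into $\ell_\infty^{O(s\log|X|)}$. Covering all supports in this way again costs $O(s^2\log N)$ coordinates.

Cohen, DeVore, Petrova and Wojtaszczyk [11] proposed a general model for stable compression. The encoder and decoder are Lipschitz, and the latent norm may be chosen freely. They showed that metric entropy governs this model in Hilbert spaces and asked what holds in other Banach spaces. For sparse vectors, entropy suggests dimension $s\log(eN/s)$. To our knowledge, no constant-distortion embedding of subquadratic dimension was known for the maximum norm.

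We attain the entropy bound by a local-to-global construction. Hash each coordinate $i$ into a set $\Gamma(i)$ of $D$ cells, pool within each cell, and average:

$$
z_b(x)=\max_{j\in b}x_j^+-\max_{j\in b}x_j^-,\qquad P(x)_i=\frac1D\sum_{b\in\Gamma(i)}z_b(x). \tag{1}
$$

On inputs for which $i$ has few collisions, the error $P(x)_i-x_i$ has a small Lipschitz constant. We extend this local error to all inputs with the same constant. The true error differs from the extension by a much sparser vector, which we encode recursively.

Our contributions are the following.

- **Optimal autoencoders in the maximum norm.** All $s$-sparse vectors embed almost isometrically in dimension $O(s\log(eN/s))$, with exact and stable decoding (Theorem 1).
- **Adaptivity to symmetric norms.** One encoder of dimension $s\,\mathrm{polylog}\,N$ has distortion at most $48$ for every symmetric norm (Theorem 2).
- **The exact trade-off for pooling networks.** With target $\ell_\infty^m$, the optimal exponent of $s$ takes the values $2,\frac43,\frac87,\dots$ at distortions $1,3,5,\dots$ and is constant in between (Theorems 3 and 4).

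Section 2 defines the models. Sections 3–5 present the three contributions, Section 6 compares them with earlier work, and Section 7 concludes. Appendices A–C contain the complete proofs.

**Notation.** Let $[N]=\{1,\dots,N\}$, with $N\ge2$ and $1\le s\le N$. The set of vectors in $\mathbb R^N$ with at most $s$ nonzero entries is $\Sigma_s$, and $\Sigma_s^+$ is its nonnegative part. We write $t^\pm=\max\{\pm t,0\}$, $\mathbf 1_S$ for an indicator vector, and $\mathbf e_i=\mathbf 1_{\{i\}}$. An empty maximum is $0$. Unless another norm is named, Lipschitz constants refer to $\|\cdot\|_\infty$. The letter $C$ denotes absolute constants.

## 2 Encoders and pooling networks

A map $F$ from a subset of a normed space to a normed space has *distortion at most* $\Delta$ if, for some $\lambda>0$ and all $x,y$ in its domain,

$$
\frac{\lambda}{\Delta}\|x-y\|\le\|F(x)-F(y)\|\le\lambda\|x-y\|.
$$

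Its *dimension* is the dimension of the target space.

A *hash system* is a list of $D$ partitions of $[N]$. Their nonempty blocks are called *cells*, and blocks of different partitions count as different cells. Let $\Gamma(i)$ be the set of $D$ cells containing $i$, and put $\Gamma(S)=\bigcup_{i\in S}\Gamma(i)$.

**Definition 1 (Pooling Network Class).** A *pooling unit* is a function on $[0,\infty)^N$ built from the coordinates and the constant $0$ by finitely many maxima and minima. A *pooling network* is a map whose outputs are nonnegative linear combinations of pooling units.

Depth and hidden width are unrestricted. The class contains all compositions of max pooling, min pooling, median filters and sorting layers, optionally followed by average pooling.

## 3 Autoencoders in the maximum norm

### 3.1 Local-to-global hashing

The following lemma says that a small Lipschitz perturbation of the identity moves all sparse vectors into one low-dimensional subspace.

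**Lemma 1 (Flattening).** For every $\eta\in(0,1]$ there are a subspace $Y\subseteq\mathbb R^N$ with $\dim Y\le C\eta^{-2}s\log(eN/s)$ and an $\eta$-Lipschitz map $E:\mathbb R^N\to\mathbb R^N$ such that $E(0)=0$ and

$$
x+E(x)\in Y\qquad\text{for all }x\in\Sigma_s.
$$

**Theorem 1 (Optimal Autoencoder).** For every $\eta\in(0,\frac12]$ there are a subspace $Y\subseteq\ell_\infty^N$ with $\dim Y\le C\eta^{-2}s\log(eN/s)$, a $3$-Lipschitz encoder $a:\mathbb R^N\to Y$, and a $(1-\eta)^{-1}$-Lipschitz decoder $M:Y\to\mathbb R^N$ with the following properties.

1. For all $x,y\in\Sigma_s$,
$$(1-\eta)\|x-y\|_\infty\le\|a(x)-a(y)\|_\infty\le(1+\eta)\|x-y\|_\infty.$$
2. For all $x\in\mathbb R^N$ and $\zeta\in Y$,
$$\|M(a(x)+\zeta)-x\|_\infty\le\operatorname{dist}_\infty(x,\Sigma_s)+\frac{\|\zeta\|_\infty}{1-\eta}.$$
3. For all $x\in\Sigma_s$, $\|a(x)-x\|_\infty\le\eta\|x\|_\infty$.

By property 2, sparse inputs are decoded exactly. By property 3, each of the $N$ features can also be read approximately by a fixed linear functional of the code.

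*Proof sketch.* The map $P$ in (1) takes values in a space of dimension at most the number of cells. For any sparse input, fewer than $s/1000$ coordinates have many collisions. After the local-to-global extension, the remaining error is supported on those coordinates and is $4$-Lipschitz. We flatten it with accuracy $\eta/8$. The drop in sparsity outweighs the cost of this higher accuracy. The decoder inverts $\mathrm{id}+E$. See Appendix B.1.

### 3.2 Optimality

Classical arguments show that the dimension is optimal, and that both the nonlinearity and the choice of latent norm are needed.

**Proposition 1.**

1. An embedding of $(\Sigma_s,\|\cdot\|_\infty)$ into any normed space with distortion at most $\Delta$ has dimension at least $s\log(2N/s)/\log(1+2\Delta)$.
2. If the embedding is linear, its dimension is at least $\min\{N,s^2\}/(2\Delta^2)$.
3. If $N\ge s^2$, any embedding of $(\Sigma_s^+,\|\cdot\|_\infty)$ into $\ell_\infty^m$ with distortion below $2$ has $m>s^2/8$.

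The proof is in Appendix C.1.

## 4 Adaptivity to symmetric norms

A norm on $\mathbb R^N$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples include all $\ell_p$, Orlicz and top-$k$ norms.

**Theorem 2 (One Encoder for All Symmetric Norms).** There is a map $A:\mathbb R^N\to\mathbb R^m$ with

$$m\le Cs\log^2(eN)\log^3(2s)$$

and the following property. For every symmetric norm $\|\cdot\|_X$ there is a norm $\|\cdot\|_Z$ on $\mathbb R^m$ such that

$$
\tfrac18\|x-y\|_X\le\|A(x)-A(y)\|_Z\le6\|x-y\|_X\qquad(x,y\in\Sigma_s).
$$

The upper bound holds for all $x,y\in\mathbb R^N$.

*Proof sketch.* For each dyadic $k$, we hash at a scale suited to $k$ coordinates and apply Theorem 1 inside every cell with sparsity $O(s/k)$. This scale detects most entries of $x-y$ whose rank in magnitude lies between $k$ and $2k$. The latent norm averages cells using weights with bounded row and column sums. Such averages are bounded in every symmetric norm. See Appendix B.2.

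## 5 Pooling networks with target $\ell_\infty^m$

Proposition 1 rules out near-isometric embeddings of subquadratic dimension into $\ell_\infty^m$. Distortion $3$ already allows dimension $O(s^{4/3}\log^2N)$.

**Theorem 3 (Upper Bound).** For every integer $L\ge1$, some pooling network embeds $(\Sigma_s^+,\|\cdot\|_\infty)$ into $\ell_\infty^m$ with distortion at most $2L-1$, where

$$
m\le160\,L\,s^{1+\frac1{2^L-1}}\log_2^2(4N).
$$

Signed inputs can be replaced by $(x^+,x^-)\in\mathbb R^{2N}$, which at most doubles the distortion.

**Theorem 4 (Matching Lower Bound).** Let $N\ge s^2$ and let $L\ge1$ be an integer. If a pooling network embeds $(\Sigma_s^+,\|\cdot\|_\infty)$ into $\ell_\infty^m$ with distortion below $2L+1$, then

$$
m\ge\frac{1}{10L^2}\,s^{1+\frac1{2^L-1}}.
$$

For example, take $N=s^2$ and allow $s\log^c s$ outputs, with $c\ge3$ fixed. The best distortion of a pooling network is then $(2+o(1))\log_2\log_2s$.

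*Proof sketch.* For Theorem 3, each level passes on only the coordinates that collide in all their cells. Their fraction decreases doubly exponentially. For Theorem 4, we build nested sets $S_0\subseteq\dots\subseteq S_L$ avoiding a coordinate $i$, such that every output is at least as large on $S_{r+1}$ as on $S_r\cup\{i\}$. These sets yield two vectors at distance $2L+1$ whose normalized codes are at distance at most $1$. See Appendices B.3 and C.2.

## 6 Related work and discussion

**Table 1.** Embeddings of all $s$-sparse vectors, with $\eta$ fixed. Tildes hide logarithmic factors, and in the last row also powers of $L$.

| Reference | Input norm | Encoder and target | Distortion | Dimension |
|---|---|---|---|---|
| [4, 9], [5] | $\ell_2$, $\ell_1$ | linear, same norm | $1+\eta$ | $O(s\log(eN/s))$ |
| [1] | $\ell_p$, $p\ne1,2,\infty$ | linear, $\ell_p$ | $O(1)$ | $\tilde\Theta(s^p)$ |
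| [19] | $\ell_\infty$, on $\Sigma_s^+$ | pooling, $\ell_\infty$ | $1$ | $O(s^2\log N)$ |
| **Theorem 1** | $\ell_\infty$ | nonlinear, subspace of $\ell_\infty^N$ | $1+\eta$ | $\Theta(s\log(eN/s))$ |
| **Theorem 2** | any symmetric norm | nonlinear, adapted norm | $48$ | $\tilde O(s)$ |
| **Theorems 3, 4** | $\ell_\infty$, on $\Sigma_s^+$ | pooling, $\ell_\infty$ | $2L-1$ | $\tilde\Theta(s^{1+1/(2^L-1)})$ |

**Sparse representations.** The closest work is [19], from which we take max pooling over hash cells. The width estimates of Kashin [16] and Garnaev and Gluskin [15] already give a subspace of the dimension in Theorem 1 that approximates every sparse vector as in property 3. They do not make the error a Lipschitz function with small constant, which is what preserves distances between nearby inputs. Garg, Kleinberg and Peng [14] show that nearly quadratic dimension is necessary when both the encoder and the feature readout are linear. For arbitrary $n$-point metric spaces, Matoušek [17] shows that constant distortion can require dimension polynomial in $n$ in every target norm.

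**Hashing techniques.** Expansion bounds on the set of heavily colliding coordinates appear in the one-probe membership scheme of Buhrman, Miltersen, Radhakrishnan and Venkatesh [8]. Recursive storage of errors appears in Bloomier filters [10], and doubly exponential overflow decay appears in multilevel hashing [7]. Lemma 3 below is a form of the selector bound of De Bonis, Gąsieniec and Vaccaro [12]. Bit tests are standard in group testing, and decomposition by scales is standard for symmetric norms [3, 6]. Proposition 1 uses the rank argument presented in [2] and Dushnik's argument on linear orders [13]. Theorem 4 iterates the latter.

## 7 Conclusion

Sparse vectors in the maximum norm admit near-isometric autoencoders of the same order of dimension as in Euclidean space. Constant distortion in nearly linear dimension is possible in every symmetric norm. Pooling networks with target $\ell_\infty^m$ obey a different trade-off, which we have determined up to logarithmic factors.

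Two questions remain. Theorem 4 covers pooling networks only, and we do not know whether arbitrary maps into $\ell_\infty^m$ can have constant distortion and nearly linear dimension. Also, Theorems 1 and 2 use Lipschitz extension, and we make no claim that their encoders are efficiently computable.

## References

1. Z. Allen-Zhu, R. Gelashvili, I. Razenshteyn. Restricted isometry property for general $p$-norms. *SoCG*, 2015.
2. N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
3. A. Andoni, H. Nguyen, A. Nikolov, I. Razenshteyn, E. Waingarten. Approximate near neighbors for general symmetric norms. *STOC*, 2017.
4. R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
5. R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
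6. J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, L. Yang. Streaming symmetric norms via measure concentration. *STOC*, 2017.
7. A. Broder, A. Karlin. Multilevel adaptive hashing. *SODA*, 1990.
8. H. Buhrman, P. B. Miltersen, J. Radhakrishnan, S. Venkatesh. Are bitvectors optimal? *SIAM J. Comput.*, 2002.
9. E. Candès, T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.
10. B. Chazelle, J. Kilian, R. Rubinfeld, A. Tal. The Bloomier filter. *SODA*, 2004.
11. A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 2022.
12. A. De Bonis, L. Gąsieniec, U. Vaccaro. Optimal two-stage algorithms for group testing problems. *SIAM J. Comput.*, 2005.
13. B. Dushnik. Concerning a certain set of arrangements. *Proc. AMS*, 1950.
14. N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? Preprint, 2026.
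15. A. Garnaev, E. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR*, 1984.
16. B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
17. J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.*, 1996.
18. E. J. McShane. Extension of range of functions. *Bull. AMS*, 1934.
19. S. Silwal, D. Woodruff, Q. Zhang. Beyond worst-case dimensionality reduction for sparse vectors. *ICLR*, 2025.

# Appendix

Appendix A constructs the hash systems, Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A Proof of preliminary results

### A.1 Expanding hash systems

**Lemma 2.** For $1\le s\le N$ and $\varepsilon\in(0,\frac14]$, there is a hash system with at most $72\varepsilon^{-2}s\log(eN/s)$ cells and the following properties.

1. If $|S|\le s$ and $\alpha\ge4\varepsilon$, the set
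$$\mathrm{Bad}_\alpha(S)=\{i\in[N]:|\Gamma(i)\cap\Gamma(S\setminus\{i\})|>\alpha D\}$$
has fewer than $4\varepsilon s/\alpha$ elements.
2. If $|T|\le s$, there are pairwise disjoint sets $\mathcal C(i)\subseteq\Gamma(i)$, $i\in T$, each of size at least $(1-2\varepsilon)D$, such that every $u\in[N]$ lies in at most $2\varepsilon D$ cells of $\bigcup_{i\in T\setminus\{u\}}\mathcal C(i)$.

*Proof.* **Step 1: Expansion.** Put

$$k=\min\{2s,N\},\qquad D=\left\lceil\frac{\log(eN/k)+2}{\varepsilon}\right\rceil,\qquad R=\left\lceil\frac{e^2k}{\varepsilon}\right\rceil.$$

Then $DR\le36\varepsilon^{-2}k\log(eN/k)\le72\varepsilon^{-2}s\log(eN/s)$. Take the partitions defined by $D$ independent uniformly random maps $[N]\to[R]$.

Fix $S$ of size $1\le t\le k$ and reveal its $tD$ hash values one at a time. Each falls into an already occupied cell with conditional probability at most $t/R$. By the Chernoff bound, the probability of at least $\varepsilon tD$ such repeats is at most

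$$\Big(\frac{et}{\varepsilon R}\Big)^{\varepsilon Dt}\le\Big(\frac t{ek}\Big)^{\varepsilon Dt}.$$

Summing over the at most $(eN/t)^t$ sets of size $t$ gives at most $\big((N/k)e^{1-\varepsilon D}\big)^t\le e^{-2t}$. These bounds sum to less than $1$. Hence some system satisfies

$$
|\Gamma(S)|\ge(1-\varepsilon)D|S|\qquad(|S|\le2s). \tag{2}
$$

A cell containing $n\ge2$ elements of $S$ contributes $n-1\ge n/2$ to $D|S|-|\Gamma(S)|$. Therefore

$$
\sum_{i\in S}|\Gamma(i)\cap\Gamma(S\setminus\{i\})|\le2\varepsilon D|S|\qquad(|S|\le2s). \tag{3}
$$

**Step 2: Property 1.** Let $I\subseteq\mathrm{Bad}_\alpha(S)$ with $1\le|I|\le s$. Applying (3) to $S\cup I$ gives $\alpha D|I|<4\varepsilon Ds$, so $|I|<4\varepsilon s/\alpha\le s$. Thus $\mathrm{Bad}_\alpha(S)$ has no subset of size $s$. If it is nonempty, we may take $I$ to be the whole set.

**Step 3: Property 2.** Assume $t=|T|\ge1$ and start from $T'=T$. While some $u\notin T'$ has more than $2\varepsilon D$ cells in $\Gamma(T')$, add it to $T'$. After $t$ additions we would have $|T'|=2t$ and $|\Gamma(T')|<tD+t(1-2\varepsilon)D$, contradicting (2). So the process stops with $|T'|<2s$.

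By (3), every nonempty subset of $T'$ has an element $i$ with at least $(1-2\varepsilon)D$ cells containing no other element of that subset. Starting from $T'$, repeatedly choose such an $i$, assign those cells to $\mathcal C(i)$, and remove $i$. The assigned sets are disjoint. An element $u\in T'$ has at most $2\varepsilon D$ cells outside $\mathcal C(u)$. An element $u\notin T'$ has at most $2\varepsilon D$ cells in $\Gamma(T')$. This proves property 2. ∎

### A.2 Hash systems with few hidden elements

Call $i\in S$ *hidden in* $S$ if $\Gamma(i)\subseteq\Gamma(S\setminus\{i\})$.

**Lemma 3.** For integers $t,u\ge1$, there is a hash system with at most $16t\big(1+\frac tu\log_2(4N)\big)$ cells in which every set of size at most $t$ has fewer than $u$ hidden elements.

*Proof.* Take $D=\lfloor\frac tu\log_2(4N)\rfloor+1$ independent random maps $[N]\to[16t]$. Fix $I\subseteq S$ with $|I|=u$ and $|S|\le t$. For one map, reveal the values on $S\setminus I$ first and then those on $I$.

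Suppose every element of $I$ shares its cell with another element of $S$. Any element of $I$ that arrives first in its cell is then followed there by another element of $I$. So at least $u/2$ elements of $I$ fall into occupied cells. This has probability at most $2^u16^{-u/2}=2^{-u}$.

There are at most $(4N)^t$ pairs $(S,I)$, and $(4N)^t2^{-uD}<1$. A union bound finishes the proof. ∎

## B Proof of the upper bounds

### B.1 Proof of Lemma 1 and Theorem 1

We use McShane's theorem [18]: a $\lambda$-Lipschitz real function $g$ on a nonempty subset $G$ of a metric space has the $\lambda$-Lipschitz extension $x\mapsto\inf_{y\in G}\{g(y)+\lambda d(x,y)\}$.

*Proof of Lemma 1.* Put $C_1=72\cdot48000^2$. We prove the dimension bound $3C_1\eta^{-2}s\log(eN/s)$ by induction on $s$, for all $\eta\in(0,1]$ at once. For $s=0$, interpret the bound as $0$ and take $Y=\{0\}$ and $E=0$.

**Step 1: Hashing.** For $s\ge1$, set $\alpha=\eta/12$ and $\varepsilon=\alpha/4000$. Take the system of Lemma 2 and define $P$ by (1). The values of $P$ lie in the span $Y_0$ of the cell indicators, and

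$$\dim Y_0\le C_1\eta^{-2}s\log(eN/s).$$

Write

$$
c_i(x)=P(x)_i-x_i=\frac1D\sum_{b\in\Gamma(i)}\big(z_b(x)-x_i\big).
$$

Each summand is $3$-Lipschitz. It vanishes when $b$ contains no element of $\operatorname{supp}x\setminus\{i\}$.

**Step 2: Local-to-global extension.** Let

$$G_i=\{x\in\Sigma_s:i\notin\mathrm{Bad}_\alpha(\operatorname{supp}x)\}.$$

This set contains $0$. For $x,y\in G_i$, at most $2\alpha D$ summands are nonzero at $x$ or at $y$. Hence

$$|c_i(x)-c_i(y)|\le6\alpha\|x-y\|_\infty=\tfrac\eta2\|x-y\|_\infty.$$

Let $E^0_i$ be an $\frac\eta2$-Lipschitz extension of $c_i|_{G_i}$ to $\mathbb R^N$. The vector map $E^0=(E_i^0)_i$ is then $\frac\eta2$-Lipschitz, and $E^0(0)=0$.

Put $r=c-E^0$. This map is $4$-Lipschitz on $\mathbb R^N$, and $r(0)=0$. For $x\in\Sigma_s$, the support of $r(x)$ lies in $\mathrm{Bad}_\alpha(\operatorname{supp}x)$. By Lemma 2, $r(x)\in\Sigma_{s'}$ with $s'=\lfloor s/1000\rfloor$.

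**Step 3: Recursion.** Let $Y'$ and $E'$ be given by the induction hypothesis for $(s',\eta/8)$. Define

$$Y=Y_0+Y',\qquad E=E^0-E'\circ r.$$

Then $E(0)=0$, and $E$ has Lipschitz constant at most $\frac\eta2+4\cdot\frac\eta8=\eta$. For $x\in\Sigma_s$,

$$
x+E(x)=P(x)-\big(r(x)+E'(r(x))\big)\in Y.
$$

The function $t\log(eN/t)$ increases on $(0,N]$, and $1+\log1000<8$. So $s'\log(eN/s')\le0.008\,s\log(eN/s)$, and

$$
\dim Y\le(1+3\cdot64\cdot0.008)\,C_1\eta^{-2}s\log(eN/s)\le3C_1\eta^{-2}s\log(eN/s).\qquad∎
$$

*Proof of Theorem 1.* Put $\Phi=\mathrm{id}+E$. It changes distances by factors in $[1-\eta,1+\eta]$. By the contraction principle, it is a bijection of $\mathbb R^N$.

Let $\tau(x)=\operatorname{dist}_\infty(x,\Sigma_s)$. This is the $(s+1)$-st largest value of $|x_j|$, or $0$ if $s=N$. Define

$$\rho(x)_j=\operatorname{sign}(x_j)\,(|x_j|-\tau(x))^+.$$

The map $\rho$ is a $2$-Lipschitz retraction onto $\Sigma_s$, and $\|\rho(x)-x\|_\infty\le\tau(x)$.

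Set $a=\Phi\circ\rho$ and $M=\Phi^{-1}|_Y$. These maps have the stated Lipschitz constants. Properties 1 and 3 hold because $a=\mathrm{id}+E$ on $\Sigma_s$. Property 2 holds because $M\circ a=\rho$. ∎

### B.2 Proof of Theorem 2

We use two standard facts. A symmetric norm is monotone in the absolute values of the coordinates. A nonnegative square matrix with row and column sums at most $1$ is a convex combination of partial permutation matrices, and is therefore a contraction in every symmetric norm.

**Step 1: Encoder.** Let $n=\min\{2s,N\}$, and let $k$ range over the $J$ powers of two in $[1,n]$. For each $k$, take the system of Lemma 2 with sparsity $k$ and $\varepsilon=1/(8J)$. Call its number of partitions $D_k$.

Let $a_k$ be the encoder of Theorem 1 with $\eta=\frac12$ and sparsity $\kappa_k=\min\{N,\lceil32s/k\rceil\}$. For each cell $b$ at scale $k$, put $A_b(x)=a_k(x\mathbf 1_b)$, where the product is coordinatewise. Let $A=(A_b)_b$, over all cells of all scales. Since $\kappa_k\le34s/k$,

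$$
m\le C\sum_kJ^2k\log(eN)\cdot\kappa_k\log(eN)\le CJ^3s\log^2(eN).
$$

**Step 2: Latent norm.** A *plan* is a nonnegative matrix $(W_{ib})$, indexed by $i\in[N]$ and by cells $b$, such that

$$
\sum_bW_{ib}\le1\ \text{ for all }i,\qquad\sum_i\sum_{b\ni u}W_{ib}\le2\ \text{ for all }u\in[N].
$$

For a latent vector $z=(z_b)_b$, define

$$
\|z\|_Z=\sup_{W\text{ a plan}}\Big\|\Big(\sum_bW_{ib}\|z_b\|_\infty\Big)_{i\in[N]}\Big\|_X.
$$

Monotonicity of $\|\cdot\|_X$ gives the triangle inequality. A matrix whose only nonzero entry is $1$ is a plan, so $\|\cdot\|_Z$ is a norm.

**Step 3: Upper bound.** Put $v=x-y$ and $z=A(x)-A(y)$. Choose $u(b)\in b$ maximizing $|v_u|$ over $b$. Then $\|z_b\|_\infty\le3|v_{u(b)}|$.

For a plan $W$, let $G_{iu}=\sum_{b:u(b)=u}W_{ib}$. The row and column sums of $G$ are at most $2$, and $\sum_bW_{ib}\|z_b\|_\infty\le3(G|v|)_i$. Hence $\|z\|_Z\le6\|v\|_X$.

**Step 4: Lower bound.** Let $x,y\in\Sigma_s$, and rank the coordinates by decreasing $|v_i|$. Only the first $n$ can be nonzero. Let $T_k$ consist of the coordinates with ranks $k,\dots,\min\{2k-1,n\}$.

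Apply Lemma 2(2) to $T_k$ at scale $k$. Set $W_{ib}=1/D_k$ for $i\in T_k$ and $b\in\mathcal C(i)$, and set all other entries to zero. The row sums are at most $1$. For each $u$, the second sum in the definition of a plan is at most $1+2\varepsilon J\le2$. So $W$ is a plan.

Call a cell at scale $k$ *overloaded* if it contains more than $\kappa_k$ elements of $\operatorname{supp}x\cup\operatorname{supp}y$. Each partition has at most $k/16$ overloaded cells. If $b\ni i$ is not overloaded, Theorem 1 gives $\|z_b\|_\infty\ge|v_i|/2$.

Call $i\in T_k$ *lost* if more than $D_k/4$ cells of $\mathcal C(i)$ are overloaded, and *kept* otherwise. The sets $\mathcal C(i)$ are disjoint, so at most $k/4$ elements of $T_k$ are lost. Since $|\mathcal C(i)|\ge3D_k/4$, every kept $i$ satisfies

$$\sum_bW_{ib}\|z_b\|_\infty\ge|v_i|/4.$$

Among the first $t\le n$ ranks, at most $\sum_{k\le t}k/4<t/2$ are lost, where $k$ runs over powers of two. So the $r$-th kept coordinate precedes the $r$-th lost one, for every $r$. By symmetry and monotonicity, $\|v\mathbf 1_{\rm lost}\|_X\le\|v\mathbf 1_{\rm kept}\|_X$. Therefore

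$$\|z\|_Z\ge\tfrac14\|v\mathbf 1_{\rm kept}\|_X\ge\tfrac18\|v\|_X.\qquad∎$$

### B.3 Proof of Theorem 3

**Step 1: Parameters.** Put $K=s^{1/(2^L-1)}$ and $\theta_l=s/K^{2^l-1}$ for $0\le l\le L$. Then $\theta_0=s$, $\theta_L=1$ and $\theta_l^2/\theta_{l+1}=sK$.

For $0\le l<L$, take the system $\Gamma_l$ of Lemma 3 with $t=\lfloor\theta_l\rfloor+1\le2\theta_l$ and $u=\lceil\theta_{l+1}\rceil$. Its number of cells is at most

$$32s+64sK\log_2(4N)\le80sK\log_2(4N).$$

**Step 2: Network.** Give the elements of $[N]$ distinct binary labels of length $\lceil\log_2N\rceil$, and set $x^0=x$. At level $l$, for each cell $b$, bit position $\beta$ and value $\sigma\in\{0,1\}$, the network $F$ outputs

$$
\max\{x^l_j:\ j\in b,\ \text{bit }\beta\text{ of }j\text{ equals }\sigma\}.
$$

Define

$$
\mu_i^l(x)=\min_{b\in\Gamma_l(i)}\max_{j\in b\setminus\{i\}}x_j^l,\qquad
\nu_i^l(x)=\min_{b\in\Gamma_l(i)}\max_{j\in b}x_j^l,\qquad
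x_i^{l+1}=\min\{x_i^l,\mu_i^l(x)\}.
$$

Every output is a pooling unit, so $F$ is $1$-Lipschitz. There are at most $160LsK\log_2^2(4N)$ outputs.

Each $j\ne i$ differs from $i$ in some bit. Thus both $\mu_i^l$ and $\nu_i^l$ are minima of maxima of outputs, and hence $1$-Lipschitz functions of $F(x)$.

**Step 3: Decoding.** Let $x\in\Sigma_s^+$. The support of $x^{l+1}$ consists of the hidden elements of $\operatorname{supp}x^l$. By induction, $|\operatorname{supp}x^l|\le\theta_l$.

At level $L-1$ we have $u=1$, so no element of $\operatorname{supp}x^{L-1}\cup\{i\}$ is hidden in that set. Hence $\mu_i^{L-1}(x)=0$ for every $i$, and $x^L=0$.

Since $\nu_i^l=\max\{x_i^l,\mu_i^l\}$, we have $x_i^l-x_i^{l+1}=\nu_i^l-\mu_i^l$. Summing over levels gives

$$
x_i=\sum_{l=0}^{L-1}\nu_i^l(x)-\sum_{l=0}^{L-2}\mu_i^l(x).
$$

There are $2L-1$ terms. Therefore $\|x-y\|_\infty\le(2L-1)\|F(x)-F(y)\|_\infty$ on $\Sigma_s^+$. ∎

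## C Proof of the lower bounds

Throughout, we rescale the embedding $F$ so that $\lambda=1$, and write $m$ for its dimension.

### C.1 Proof of Proposition 1

**Part 1.** At least $(2N/s)^s$ vectors in $\{0,\pm1\}^N$ have exactly $s$ nonzero entries. Their images are $1/\Delta$-separated and lie in the unit ball around $F(0)$. Comparing volumes gives $(2N/s)^s\le(1+2\Delta)^m$.

**Part 2.** Choose norm-one functionals $g_i$ with $g_i(F\mathbf e_i)=\|F\mathbf e_i\|$, and put $G_{ij}=g_i(F\mathbf e_j)$. Then $\operatorname{rank}G\le m$ and $\operatorname{tr}G\ge N/\Delta$.

Testing on sparse sign vectors shows that any $s$ entries in a row have absolute sum at most $1$. All entries outside the $s$ largest are therefore at most $1/s$ in magnitude. So each row has squared Euclidean norm at most $1+N/s^2$, and

$$
m\ge\frac{(\operatorname{tr}G)^2}{\|G\|_F^2}\ge\frac{N}{\Delta^2(1+N/s^2)}\ge\frac{\min\{N,s^2\}}{2\Delta^2}.
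$$

**Part 3.** Suppose $m\le s^2/8$. Let $f$ range over the $m$ coordinates of $F$ and their negatives. For each $f$, choose $j_f$ maximizing $f(2\mathbf e_j)$.

Since $N\ge s^2$, there is a set $I$ of $\lceil s/2\rceil$ indices containing no $j_f$. Some $i\in I$ is the unique maximizer of $f(2\mathbf e_j)$ over $j\in I$ for at most $4m/s\le s/2$ functions $f$. Let $S$ consist of $I\setminus\{i\}$ and the indices $j_f$ of those functions.

Then $|S|\le s$ and $i\notin S$. For every $f$ there is $j\in S$ with

$$f(2\mathbf e_i)\le f(2\mathbf e_j)\le f(\mathbf 1_S)+1,$$

because $\|2\mathbf e_j-\mathbf 1_S\|_\infty=1$. Hence $\|F(2\mathbf e_i)-F(\mathbf 1_S)\|_\infty\le1$, while $\|2\mathbf e_i-\mathbf 1_S\|_\infty=2$. The distortion is at least $2$. ∎

### C.2 Proof of Theorem 4

**Lemma 4 (Masking Chain).** Let $N\ge s^2$, and let $\varphi_1,\dots,\varphi_m$ be real functions on subsets of $[N]$ that are nondecreasing under inclusion. Put $K=1+4L^2m/s$, and suppose $K^{2^L-1}\le s/2$. Then there are $i\in[N]$ and sets $\emptyset=S_0\subseteq\dots\subseteq S_L\subseteq[N]\setminus\{i\}$ such that $|S_L\cup\{i\}|\le s$ and

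$$
\varphi_c(S_r\cup\{i\})\le\varphi_c(S_{r+1})\qquad(c\in[m],\ 0\le r<L). \tag{4}
$$

*Proof.* Put $w=s/(2L)$ and $n_r=K^{2^r-1}$, so that $n_{r+1}=Kn_r^2$. We construct three objects at each stage $r$:

- a common set $T_r$ with $|T_r|\le rw$;
- a set of candidates $I_r$, disjoint from $T_r$;
- for each $i\in I_r$, a set $B_r(i)\ni i$ with $|B_r(i)|\le n_r$.

The chain of candidate $i$ is $S_r=(T_r\cup B_r(i))\setminus\{i\}$. We start with $T_0=\emptyset$, $I_0=[N]$ and $B_0(i)=\{i\}$.

**Step 1: Enlarging the common set.** For each $c$, order the candidates $j\in I_r$ by $\varphi_c(T_r\cup B_r(j))$, breaking ties arbitrarily. Let $j_c$ be the highest.

Draw a sample $Q$ of $q=\lfloor w/n_r\rfloor$ independent uniform candidates. Let $\Lambda(i)$ be the set of $c$ for which $i$ ranks strictly above every member of $Q$. For an independent uniform candidate $i$, exchangeability gives

$$\mathbb E|\Lambda(i)|\le\frac m{q+1}\le\frac{mn_r}{w}.$$

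Fix $Q$ for which the average over $i$ obeys this bound. Put $T_{r+1}=T_r\cup\bigcup_{j\in Q}B_r(j)$. This adds at most $w$ elements.

**Step 2: Discarding candidates.** Obtain $I_{r+1}$ from $I_r$ by removing the following candidates.

- Those with $|\Lambda(i)|>2Lmn_r/w$. By Markov's inequality, there are at most $N/(2L)$.
- Those in $T_{r+1}$. There are at most $w$.
- Those in $\bigcup_cB_r(j_c)$. There are at most $mn_r\le wKn_r/2\le ws/4$, since $Kn_r\le n_L\le s/2$.

The hypothesis forces $s\ge2$. Over all $L$ stages we therefore remove at most $N/2+s/2+s^2/8<N$ candidates. So the candidate set never becomes empty.

**Step 3: Enlarging the individual sets.** For $i\in I_{r+1}$, put

$$B_{r+1}(i)=B_r(i)\cup\bigcup_{c\in\Lambda(i)}B_r(j_c).$$

Its size is at most $n_r+2Lmn_r^2/w\le Kn_r^2=n_{r+1}$.

To verify (4), fix $c$. If $c\in\Lambda(i)$, take $j=j_c$. Otherwise take $j\in Q$ ranked at least as high as $i$. By Step 2, the set $T_r\cup B_r(j)$ avoids $i$ in both cases, so it lies in $S_{r+1}$. Hence

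$$
\varphi_c(S_r\cup\{i\})=\varphi_c(T_r\cup B_r(i))\le\varphi_c(T_r\cup B_r(j))\le\varphi_c(S_{r+1}).
$$

Finally, every $i\in I_L$ has $|S_L\cup\{i\}|\le Lw+n_L\le s$. ∎

*Proof of Theorem 4.* Let $F=(f_1,\dots,f_m)$, and suppose that $m$ is below the claimed bound.

**Step 1: Reduction to set functions.** Put $\varphi_c(S)=f_c(\mathbf 1_S)$. These functions are nondecreasing. Since $F(0)=0$ and $F$ is $1$-Lipschitz on $\Sigma_s^+$, we have $0\le\varphi_c(S)\le1$ whenever $|S|\le s$.

For nested sets $X_0\subseteq\dots\subseteq X_n$,

$$
f_c\Big(\sum_k\mathbf 1_{X_k}\Big)=\sum_k\varphi_c(X_k). \tag{5}
$$

Indeed, this identity holds for coordinates and for $0$. A pooling unit takes a nondecreasing sequence of values in $\{0,1\}$ on the vectors $\mathbf 1_{X_k}$. For two such sequences, summation commutes with maximum and minimum. So the identity holds for all units, and then for their linear combinations.

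**Step 2: A masking chain.** A bi-Lipschitz image of $\Sigma_s^+$ has Hausdorff dimension $s$, so $m\ge s$. Thus

$$
K=1+\frac{4L^2m}s\le\frac{5L^2m}s<\frac12s^{1/(2^L-1)}\le(s/2)^{1/(2^L-1)}.
$$

Lemma 4 provides $i$ and $S_0,\dots,S_L$.

**Step 3: Two distant vectors with close codes.** For $0\le k\le2L$, put

$$
X_k=S_{\lfloor k/2\rfloor}\cup\{i\},\qquad Y_k=S_{\lceil k/2\rceil},\qquad x=\sum_{k=0}^{2L}\mathbf 1_{X_k},\qquad y=\sum_{k=0}^{2L}\mathbf 1_{Y_k}.
$$

Both vectors lie in $\Sigma_s^+$, and $x_i-y_i=2L+1$.

For $k<2L$, inequality (4) gives $\varphi_c(X_k)\le\varphi_c(Y_{k+1})$. The inclusion $Y_k\subseteq X_{k+1}$ gives $\varphi_c(Y_k)\le\varphi_c(X_{k+1})$. By (5),

$$
f_c(x)-f_c(y)\le\varphi_c(X_{2L})\le1,\qquad f_c(y)-f_c(x)\le\varphi_c(Y_{2L})\le1.
$$

So $\|F(x)-F(y)\|_\infty\le1$, and the distortion is at least $2L+1$. This contradicts the hypothesis. ∎
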